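\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\QED}{\begin{flushright}(Q. E. D.)\end{flushright}}
\newcommand{\bs}{\boldsymbol}

\title{Necessary and Sufficient Conditions for the Hannan-Quinn Proposition in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\section*{Abstract}
We study variable selection from independent examples of $Y=\sum_{j\in\pi_*}\alpha_jX_j+\epsilon$ by information criteria with penalty $d_n/2$ per variable. The noise $\epsilon$ has finite variance, and no moment of the predictors is assumed. Suzuki (2010) stated that $d_n=2c\log\log n$, $c>1$, is strongly consistent. This holds for predictors with finite variance, and we determine how far it extends. It holds for all noises if and only if the leverages satisfy a counting condition, which is strictly weaker than finite variance. It holds for all predictors if and only if the noise is strictly sub-Gaussian; for other noises we find the constant that replaces one. We also characterize the penalties that are strongly consistent for all predictors and all noises. The rate $\log n\cdot\log\log\log n$ has this property and no rate of smaller order has it, so even BIC can fail. The proofs rest on a series test for overestimation that is valid for every distribution of the examples.

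\section*{Keywords}
Hannan-Quinn, BIC, strong consistency, minimal penalty, leverage, heavy-tailed predictors.

\section{Introduction}

An information criterion compares models by adding a charge for each parameter to a measure of misfit. In linear regression (LR) with predictors $X=[X_1,\cdots,X_m]^T$, a model is a set $\pi\subseteq\{1,\cdots,m\}$, and the criterion is
$$L_n(\pi):=\frac n2\log S_n(\pi)+\frac{|\pi|}{2}d_n\ ,$$
where $S_n(\pi)$ is the minimum square error over $n$ examples. The choices $d_n=2$, $2c\log\log n$, and $\log n$ give AIC, HQ, and BIC. The examples $({\bs x}_i,y_i)$ are independent copies of $(X,Y)$, where
\begin{equation}\label{model}
Y=\sum_{j\in\pi_*}\alpha_jX_j+\epsilon\ ,\qquad \alpha_j\neq0\ .
\end{equation}
We assume only that
\begin{enumerate}
\item the predictors have no linear relation: $\Pr({\bs v}^TX=0)<1$ for ${\bs v}\ne0$; and
\item the noise $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.
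\end{enumerate}
We call $\{d_n\}$ strongly consistent if, almost surely (a.s.), $\pi_*$ is the unique minimizer of $L_n$ for all large $n$. We say that it overestimates at $n$ if $L_n(\pi)<L_n(\pi_*)$ for some $\pi\supsetneq\pi_*$.

Hannan-Quinn (1979) found that $2\log\log n$ is the critical penalty for autoregression. For LR, Rao-Wu (1989) proved strong consistency of penalties growing faster than $\log\log n$ for regular designs whose Gram matrix is of order $n$. Yang-Song-Zhang (2019) treated generalized linear models with bounded predictors. Suzuki (2010) stated, under assumptions 1 and 2, that $2c\log\log n$ is strongly consistent for every $c>1$ (the Hannan-Quinn proposition).\footnote{Section 3 of that paper has $n\log S$ in place of the negative log-likelihood $(n/2)\log S$, which amounts to halving $d_n$. We follow the normalization of its Sections 1 and 2.} The results of P\"otscher (1989) allow much more general predictors. They rest on the bounds of Lai-Wei (1982) and require $d_n$ to dominate the logarithm of the largest eigenvalue of the Gram matrix. In our setting that logarithm is at least of order $\log n$, and it may even exceed $n$.

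This paper gives sharp conditions in all four cases, according as the laws of $X$ and $\epsilon$ are given or arbitrary.
\begin{enumerate}
\item Both laws given (Theorem 1). Let $p_n$ be the probability of overestimation at $n$. If $\sum p_n/n=\infty$, overestimation occurs infinitely often a.s. Otherwise $\{cd_n\}$ is strongly consistent for every $c>1$.
\item Predictors given, noise arbitrary (Theorem 2). The Hannan-Quinn proposition is equivalent to a condition on the leverages. The condition holds whenever $E[\|X\|^2/\log\log\|X\|]<\infty$.
\item Noise given, predictors arbitrary (Theorem 3). The critical value of $c$ is $\tau^2/\sigma^2$, where $\tau^2$ is the optimal sub-Gaussian variance proxy of $\epsilon$.
\item Both laws arbitrary (Theorem 4). Strong consistency holds if and only if
\begin{equation}\label{universal}
\sup_{t>0}\ \sum_{n:\,d_n\le t}\frac{1}{n\,d_n\log(et/d_n)}<\infty\ .
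\end{equation}
\end{enumerate}
The penalty $\log n\cdot\log\log\log n$ satisfies (\ref{universal}), and no constant multiple of HQ or BIC does. In particular, Suzuki's statement needs an additional hypothesis, and Theorem 2 gives the weakest possible one on the predictors. To our knowledge, none of the four characterizations has appeared before.

Section 2 recalls the argument for predictors with finite variance. Section 3 proves the series test. Section 4 uses the test to find the minimal penalties, and Section 5 lists the remaining problems.

A penalty always means a positive nondecreasing sequence with $d_n/n\to0$. In penalties and moment conditions, a logarithm or iterated logarithm is replaced by one where it is undefined or less than one. In $L_n$ we put $\log0=-\infty$. The letter $C$ denotes finite positive constants that may change from line to line.

\section{Predictors with Finite Variance}

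Let $G_n:=\sum_{i\le n}{\bs x}_i{\bs x}_i^T$ and ${\bs\epsilon}:=[\epsilon_1,\cdots,\epsilon_n]^T$, and let $P_n$ be the orthogonal projection of ${\mathbb R}^n$ onto the span of all $m$ predictor columns. Adding variables to $\pi_*$ reduces the square error by at most
$$Q_n:=\|P_n{\bs\epsilon}\|^2\ .$$
When $G_n$ is invertible, $Q_n=(\sum_i\epsilon_i{\bs x}_i)^TG_n^{-1}(\sum_i\epsilon_i{\bs x}_i)$. If $E\|X\|^2<\infty$, then $G_n/n\to E[XX^T]$, and the multivariate law of the iterated logarithm gives
$$\limsup_{n\to\infty}\frac{Q_n}{2\log\log n}=\sigma^2\quad\mbox{a.s.}$$
This excludes overestimation for $c>1$.

Without a second moment, $Q_n$ is still a sum of at most $m$ squares of weighted sums of the noises. Suzuki (2010) treats the weighted terms as identically distributed. However, the weights change with $n$, and a few examples may carry almost all of the weight. Nor is the martingale property of $\sum\epsilon_i{\bs x}_i$ enough: for adaptively chosen predictors and $m\ge2$, $Q_n$ can be of order $n$ even with bounded noise (Chen-Qian-Rakhlin-Zhivotovskiy, 2026). We shall use the symmetry of the square errors in the examples.

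\section{Linear Regression with Arbitrary Predictors}

For a finite set $J$ of indices, let $S_J(\pi)$ be the minimum square error over the examples in $J$. For $\pi\supsetneq\pi_*$, put
$$D_J(\pi):=S_J(\pi_*)-S_J(\pi)\ ,\qquad R_J(\pi):=\frac{D_J(\pi)}{S_J(\pi_*)}\quad(0/0:=0)\ .$$
We write the subscript $n$ for $J=\{1,\cdots,n\}$, and we omit $\pi$ when it is fixed. Let ${\bs y}:=[y_1,\cdots,y_n]^T$, and let $P_\pi$ be the projection of ${\mathbb R}^n$ onto the span of the columns in $\pi$. With $k:=|\pi|-|\pi_*|$,
\begin{equation}\label{equiv}
L_n(\pi)<L_n(\pi_*)\iff nR_n(\pi)>n(1-e^{-kd_n/n})\ .
\end{equation}
The threshold on the right is at most $kd_n$ and is asymptotic to $kd_n$.

Propositions 1--3 below do not use (\ref{model}). They hold for any law of $(X,Y)$ and any pair $\pi_*\subsetneq\pi$.

\subsection{Random subsamples}

We first show that a large value of $D_n$ survives the deletion of a small fraction of the examples, with a probability bounded below independently of the data. The proof combines the Cauchy-Binet formula, familiar from volume sampling (Derezi\'nski-Warmuth, 2018), with Bonami's fourth moment argument (O'Donnell, 2014, Chapters 9 and 10).

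\begin{prop}
Let $q:=|\pi_*|+1$, $0<\eta\le1/8$, and $1-2\eta\le\theta\le1-\eta$. Fix $n$ examples, and let $J$ contain each $i\le n$ independently with probability $\theta$. Then, with probability at least $\kappa:=\frac14(\eta/16)^q$,
$$D_J\ge\theta^{2q}D_n\quad\mbox{and}\quad R_J\ge\theta^{2q}R_n\ .$$
\end{prop}
Proof: We may assume $D_n>0$. Since $S_J(\pi_*)\le S_n(\pi_*)$, the first inequality implies the second. Let the columns of $V$ be an orthonormal basis of the range of $P_{\pi_*}$, and put
$${\bs w}:=(I-P_{\pi_*}){\bs y}\ ,\qquad{\bs u}:=P_\pi{\bs w}/\|P_\pi{\bs w}\|\ .$$
Then $V^T{\bs u}=V^T{\bs w}=0$ and ${\bs u}^T{\bs w}=\sqrt{D_n}$. The matrices $[V,{\bs u}]$ and $[V,{\bs w}]$ have $q'\le q$ columns. Indicating the selection of rows by a subscript, we define
$$f(J):=\det\big([V,{\bs u}]_J^T[V,{\bs w}]_J\big)=\sum_{K\subseteq J,\ |K|=q'}\det[V,{\bs u}]_K\,\det[V,{\bs w}]_K\ .$$
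Since $f(\{1,\cdots,n\})=\sqrt{D_n}$, we have $Ef(J)=\theta^{q'}\sqrt{D_n}\ge\theta^q\sqrt{D_n}$.

We claim that $f(J)^2\le D_J$. If $f(J)\ne0$, then $V_J$ has full column rank, and the Schur complement formula gives
$$f(J)=\det(V_J^TV_J)\ {\bs u}_J^T\tilde{\bs w}\ ,$$
where $\tilde{\bs w}$ is the residual of ${\bs w}_J$ after projection onto the range of $V_J$. That range is spanned by the columns of $\pi_*$ restricted to $J$, and it contains ${\bs y}_J-{\bs w}_J$. Thus $\tilde{\bs w}$ is the residual of the model $\pi_*$ on $J$, and $D_J$ is the square norm of its projection onto the restricted columns of $\pi$. The vector ${\bs u}_J$ lies in the span of these columns and has norm at most one. Also $0<\det(V_J^TV_J)\le1$. The claim follows.

It remains to show $\Pr(f\ge Ef)\ge\kappa$. The function $f$ is a multilinear polynomial of degree at most $q$ in the independent variables $\zeta_i:=(1_{\{i\in J\}}-\theta)/\sqrt{\theta(1-\theta)}$. These have mean zero and variance one, and $\zeta_i^2\le1/\eta$. Every such polynomial $F$ satisfies
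\begin{equation}\label{bonami}
EF^4\le(16/\eta)^q(EF^2)^2\ .
\end{equation}
Indeed, write $F=g+\zeta_nh$, where $g,h$ do not involve $\zeta_n$ and $h$ has degree at most $q-1$. From $4\eta^{-1/2}|gh^3|\le2g^2h^2+2h^4/\eta$, we get
$$EF^4\le Eg^4+8E[g^2h^2]+3\eta^{-1}Eh^4\ .$$
By induction on $n$ and the Cauchy-Schwarz inequality, this is at most $(16/\eta)^q(Eg^2+Eh^2)^2$, which is (\ref{bonami}). Now take $F=f-Ef$. If $F$ is not identically zero, the Cauchy-Schwarz and H\"older inequalities give
$$\Pr(F>0)\ge\frac{(E|F|)^2}{4EF^2}\ge\frac{(EF^2)^2}{4EF^4}\ge\kappa\ .$$
\QED

\subsection{Error probability and strong consistency}

For sums of independent variables, series of the form $\sum n^{-1}\Pr(\cdot)$ are a classical way to describe almost sure behavior (Baum-Katz, 1965). The next two propositions do the same for square errors.

\begin{prop}
Let $U_J$ be either $D_J$ or $|J|R_J$, and let $\{b_n\}$ be positive and nondecreasing. If $\sum_n\Pr(U_n>b_n)/n<\infty$, then $\limsup U_n/b_n\le1$ a.s.
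\end{prop}
Proof: Fix $c>1$, and take $\eta\le1/8$ with $c(1-3\eta)(1-2\eta)^{2q}\ge1$. Independently of the examples, draw $\theta$ uniformly from $[1-2\eta,1-\eta]$, and then draw $J_n\subseteq\{1,\cdots,n\}$ as in Proposition 1. For $1\le k\le n$,
\begin{equation}\label{size}
\Pr(|J_n|=k)\le\frac1\eta\int_0^1\binom nk\theta^k(1-\theta)^{n-k}d\theta=\frac1{\eta(n+1)}\le\frac1{\eta k}\ .
\end{equation}
By Chebyshev's inequality, if $N$ is large, then $\Pr(|J_n|<(1-3\eta)n)\le\kappa/2$ for all $n\ge N$.

For $N\le n\le N'$, let $B_n$ be the event that $n$ is the last index in $[N,N']$ with $U_n>cb_n$. Given examples in $B_n$, Proposition 1 shows that, with probability at least $\kappa/2$,
$$|J_n|\ge(1-3\eta)n\ge N/2\quad\mbox{and}\quad U_{J_n}>b_n\ge b_{|J_n|}\ .$$
The event $B_n$ is invariant under permutations of the first $n$ examples. Hence, for every fixed $J\subseteq\{1,\cdots,n\}$ of size $k$, the events $B_n\cap\{U_J>b_k\}$ and $B_n\cap\{U_k>b_k\}$ have the same probability. With (\ref{size}), this gives
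$$\frac\kappa2\Pr(B_n)\le\sum_{k\ge N/2}\frac1{\eta k}\Pr(B_n\cap\{U_k>b_k\})\ .$$
The $B_n$ are disjoint. Summing over $n$ and letting $N'\to\infty$, we obtain
$$\Pr(U_n>cb_n\mbox{ for some }n\ge N)\le\frac2{\kappa\eta}\sum_{k\ge N/2}\frac{\Pr(U_k>b_k)}k\ ,$$
which tends to zero as $N\to\infty$.
\QED

\begin{prop}
Let $A_n$ be an event that depends symmetrically on the first $n$ examples and on no others. If $\sum_n\Pr(A_n)/n=\infty$, then $A_n$ occurs infinitely often a.s.
\end{prop}
Proof: We use the variance bound of Dembo-Kagan-Shepp (2001). By Hoeffding's orthogonal decomposition, a bounded symmetric function of $n$ examples has variance $\sum_{j\ge1}\binom njv_j$ with $v_j\ge0$. Its conditional expectation given the first $k\le n$ examples has variance $\sum_{j\ge1}\binom kjv_j$. Since $\binom kj\le\frac kn\binom nj$,
$${\rm Cov}(1_{A_k},1_{A_n})\le\sqrt{\frac kn\Pr(A_k)\Pr(A_n)}\le\sqrt{\frac kn}\ \frac{\Pr(A_k)+\Pr(A_n)}2\ .$$
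For $T_N:=\sum_{n\le N}1_{A_n}/n$, it follows that
$${\rm Var}\,T_N\le\sum_{n\le N}\frac{\Pr(A_n)}n\Big\{\sum_{k\le n}\frac1{\sqrt{kn}}+\sum_{k>n}\frac{\sqrt n}{k^{3/2}}\Big\}\le4ET_N\ .$$
As $ET_N\to\infty$, Chebyshev's inequality gives $T_N\to\infty$ in probability. By monotonicity, $T_N\to\infty$ a.s.
\QED

We now return to the model (\ref{model}). Note that $Q_n$ is the statistic $D_n$ for the response $\epsilon$ and the pair $\emptyset\subsetneq\{1,\cdots,m\}$, so Proposition 2 applies to it. Also, for some $\gamma>0$,
\begin{equation}\label{gram}
\sum_n\Pr(\lambda_{\min}(G_n)<\gamma n)<\infty\ .
\end{equation}
Indeed, the null spaces of $E[XX^T1_{\{\|X\|\le T\}}]$ decrease to $\{0\}$ as $T\to\infty$, so one of these matrices is positive definite. Hoeffding's inequality, applied to each entry of the corresponding truncated Gram matrix, gives (\ref{gram}).

\begin{prop}
For every penalty, the following statements hold a.s.
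\begin{enumerate}
\item If $\pi\not\supseteq\pi_*$, then $L_n(\pi)>L_n(\pi_*)$ for all large $n$.
\item $S_n(\pi_*)/n\to\sigma^2$. If $\pi\supsetneq\pi_*$, then $0\le D_n(\pi)\le Q_n$ and
\begin{equation}\label{expand}
2\{L_n(\pi)-L_n(\pi_*)\}=(|\pi|-|\pi_*|)d_n-(1+o(1))D_n(\pi)/\sigma^2\ .
\end{equation}
\end{enumerate}
In particular, $\{d_n\}$ is strongly consistent if $\limsup Q_n/d_n<\sigma^2$ a.s.
\end{prop}
Proof: Since $EQ_n\le m\sigma^2$, Proposition 2 with $b_n=\sqrt n$ gives $Q_n=o(n)$ a.s. For $\pi\supseteq\pi_*$, we have $S_n(\pi)=\|{\bs\epsilon}\|^2-\|P_\pi{\bs\epsilon}\|^2$. Together with $\|{\bs\epsilon}\|^2/n\to\sigma^2$, this proves the second statement.

For $\pi\not\supseteq\pi_*$, put ${\bs r}:=(I-P_\pi)({\bs y}-{\bs\epsilon})$. This is a linear combination of the predictor columns in which each $j\in\pi_*\setminus\pi$ has coefficient $\alpha_j$. By (\ref{gram}), $\|{\bs r}\|^2\ge\gamma n\min_j\alpha_j^2$ for large $n$. Since
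$$S_n(\pi)\ge\|{\bs r}\|^2-2\|{\bs r}\|\sqrt{Q_n}+\|{\bs\epsilon}\|^2-Q_n\ ,$$
we have $\liminf S_n(\pi)/n>\sigma^2$. The first statement follows from $d_n=o(n)$.
\QED

\begin{theorem}\rm
Let $(X,Y)$ have any distribution, let $\pi_*$ be any model, and let $p_n$ be the probability that the penalty $\{d_n\}$ overestimates at $n$.
\begin{enumerate}
\item If $\sum p_n/n=\infty$, then $\{d_n\}$ overestimates infinitely often a.s.
\item If $\sum p_n/n<\infty$ and $c>1$, then $\{cd_n\}$ overestimates finitely often a.s. Under (\ref{model}) with assumptions 1 and 2, it is strongly consistent.
\end{enumerate}
\end{theorem}
Proof: The first statement is a case of Proposition 3. For the second, let $\pi\supsetneq\pi_*$ and $k=|\pi|-|\pi_*|$. By (\ref{equiv}), $\Pr(nR_n(\pi)>kd_n)\le p_n$. Proposition 2 gives $\limsup nR_n(\pi)/(kd_n)\le1$, so that $nR_n(\pi)<n(1-e^{-kcd_n/n})$ for large $n$. This excludes overestimation. Under (\ref{model}), Proposition 4 shows that $S_n(\pi_*)>0$ eventually, so there are no ties, and it excludes the remaining models.
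\QED

\section{Minimal Penalties}

Let $h_n$ be the last diagonal entry of $P_n$, that is, the leverage of the newest example. All diagonal entries of $P_n$ have the same law, so $Eh_n\le m/n$. Given a penalty, we define
$${\cal N}(t):=\sum_{n=1}^\infty\Pr(th_n>d_n)\in[0,\infty]\ .$$
This is an analogue of the counting function in the weighted strong law of Jamison-Orey-Pruitt (1965).

We call $\Phi:[0,\infty)\to[1,\infty)$ a moment function if it is nondecreasing, $\Phi(t)\ge t$, and $\Phi(2t)\le C\Phi(t)$. Then, for some $a\ge1$,
\begin{equation}\label{doubling}
\Phi(t/u)\le Cu^{-a}\Phi(t)\qquad(0<u\le1)\ .
\end{equation}
For $\Phi(t)=\max\{1,t\}$, every noise satisfies $E\Phi(\epsilon^2)<\infty$. A bound $O(\Phi(t))$ refers to $t\to\infty$ and includes finiteness. For a nondecreasing function, it extends to all $t\ge0$.

\subsection{Given predictors}

We need two known inequalities for independent random vectors $Z_i$ in a Euclidean space. If they have mean zero, then for $s>2$ and $\delta,t>0$,
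\begin{equation}\label{EL}
\Pr\Big(\big\|\sum Z_i\big\|\ge2E\big\|\sum Z_i\big\|+t\Big)\le\exp\Big(-\frac{t^2}{(2+\delta)v}\Big)+\frac{C}{t^s}\sum E\|Z_i\|^s\ ,
\end{equation}
where $v=\sup_{\|{\bs u}\|=1}\sum E({\bs u}^TZ_i)^2$ and $C$ depends only on $\delta$ and $s$ (Einmahl-Li, 2008; Theorem 4 of the arXiv version). If they are symmetric, then
\begin{equation}\label{levy}
\Pr(\max_i\|Z_i\|>t)\le2\Pr\Big(\big\|\sum Z_i\big\|>t\Big)
\end{equation}
(L\'evy's inequality; Ledoux-Talagrand, 1991, Proposition 2.3).

\begin{prop}
Fix the law of $X$, a penalty, and a moment function $\Phi$.
\begin{enumerate}
\item If ${\cal N}(t)=O(\Phi(t))$ and $E\Phi(\epsilon^2)<\infty$, then
$$\limsup\frac{Q_n}{d_n}\le\sigma^2\limsup\frac{2\log\log n}{d_n}\quad\mbox{a.s.}$$
\item If ${\cal N}(t)\ne O(\Phi(t))$, there is a symmetric noise with $E\Phi(\epsilon^2)<\infty$ for which $\limsup Q_n/d_n=\infty$ a.s.
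\end{enumerate}
\end{prop}
Proof: Let $W_i$ be $\epsilon_i$ times the $i$th column of $P_n$. Then $Q_n=\|\sum W_i\|^2$, and each $\|W_i\|^2=(P_n)_{ii}\epsilon_i^2$ has the law of $h_n\epsilon_n^2$. Write $E'$ for expectation given the predictors. Under $E'$, the $W_i$ are independent with mean zero, and
$$\sum E'\|W_i\|^2\le m\sigma^2\ ,\qquad\sum E'({\bs u}^TW_i)^2\le\sigma^2\quad(\|{\bs u}\|=1)\ .$$

For the first statement, we may assume that the right side is finite, so $d_n\to\infty$. Take $b'>b$, both larger than the right side. Put $\bar W_i:=W_i1_{\{\|W_i\|^2\le d_n\}}$ and $Z_i:=\bar W_i-E'\bar W_i$. Then
$$\big\|\sum E'\bar W_i\big\|\le m\sigma^2/\sqrt{d_n}\ ,\qquad E'\big\|\sum Z_i\big\|\le\sigma\sqrt m\ ,\qquad v\le\sigma^2\ .$$
Apply (\ref{EL}) conditionally, with $t=\sqrt{bd_n}$ and $s=2K$, where $K>a$. Adding the probability that some $\bar W_i\ne W_i$ and taking expectations, we get for large $n$
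$$\Pr(Q_n>b'd_n)\le\exp\Big(-\frac{bd_n}{(2+\delta)\sigma^2}\Big)+Cn\,E\min\{1,(h_n\epsilon_n^2/d_n)^K\}\ .$$
If $\delta$ is small, the first term is eventually at most $(\log n)^{-1-\delta}$. Since $h_n$ and $\epsilon_n$ are independent, (\ref{doubling}) gives
$$\sum_nE\min\{1,(h_n\epsilon_n^2/d_n)^K\}=\int_0^1Ku^{K-1}E{\cal N}(\epsilon^2/u)\,du\le C\,E\Phi(\epsilon^2)<\infty\ .$$
Proposition 2 now gives $\limsup Q_n/d_n\le b'$.

For the second statement, (\ref{doubling}) allows us to choose $1\le t_1<t_2<\cdots$ with ${\cal N}(t_j)\ge2^j\Phi(jt_j)$. Let $\epsilon$ be symmetric, with
$$\Pr(\epsilon^2=jt_j)=2^{-j}/\Phi(jt_j)\qquad(j\ge1)$$
and the remaining mass at zero. Then $E\Phi(\epsilon^2)<\infty$, and for every $b>0$,
$$\sum_n\Pr(h_n\epsilon_n^2>bd_n)\ge\sum_{j\ge b}\frac{2^{-j}{\cal N}(t_j)}{\Phi(jt_j)}=\infty\ .$$
Let $b\ge m\sigma^2/d_1$. Given the predictors, the events $\{\|W_i\|^2>bd_n\}$ are independent, and their probabilities sum to at most one by Markov's inequality. The probability of their union is therefore at least half of that sum. By (\ref{levy}),
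$$\Pr(Q_n>bd_n)\ge\frac n4\Pr(h_n\epsilon_n^2>bd_n)\ .$$
Proposition 3 gives $\limsup Q_n/d_n\ge b$, and $b$ can be arbitrarily large.
\QED

\begin{theorem}\rm
Fix the law of $X$. The penalty $2c\log\log n$ is strongly consistent for every noise and every true model if and only if $c>1$ and
\begin{equation}\label{count}
\sum_n\Pr(th_n>\log\log n)=O(t)\ .
\end{equation}
Condition (\ref{count}) holds if $E[\|X\|^2/\log\log\|X\|]<\infty$.
\end{theorem}
Proof: Take $\Phi(t)=\max\{1,t\}$. If $c>1$ and (\ref{count}) holds, Proposition 5 gives $\limsup Q_n/d_n\le\sigma^2/c$, and Proposition 4 gives strong consistency. If (\ref{count}) fails, take $\pi_*=\emptyset$ and the noise of Proposition 5. Then $D_n(\{1,\cdots,m\})=Q_n$, and (\ref{expand}) shows that overestimation occurs infinitely often.

Suppose $c\le1$. Take a normal noise, $\pi_*=\emptyset$, and $\pi=\{1\}$. Given predictors with $G_n$ invertible, $D_n/\sigma^2$ has the $\chi^2$ distribution with one degree of freedom. Hence, for large $n$,
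$$\Pr\big(D_n>\sigma^2(2\log\log n+1)\big)\ge\frac1{C\log n\sqrt{\log\log n}}\ .$$
By Proposition 3, this event occurs infinitely often a.s. Since $\|{\bs\epsilon}\|^2\le n\sigma^2(1+n^{-1/3})$ eventually, we have $nR_n>2\log\log n$ infinitely often. By (\ref{equiv}), the penalty overestimates at these times.

Finally, $\lambda_{\min}(G_n)\ge\gamma n$ implies $h_n={\bs x}_n^TG_n^{-1}{\bs x}_n\le\|{\bs x}_n\|^2/(\gamma n)$. The number of $n$ with $n\log\log n<z$ is at most $Cz/\log\log z$. Thus, by (\ref{gram}), for $t\ge\gamma$ the sum in (\ref{count}) is at most
$$C+E\,\#\{n:n\log\log n<t\|X\|^2/\gamma\}\le C+Ct\,E\frac{\|X\|^2}{\log\log\|X\|}\ .$$
\QED

\subsection{Given noise}

The remaining lower bounds use one family of predictors. Let $1=n_0<n_1<\cdots$ be reals with $n_l/n_{l-1}\ge8$ and $n_l/n_{l-1}\to\infty$, and put $H_l:=\prod_{i=1}^l\log(n_i/n_{i-1})$. Then
$$H_l\ge2H_{l-1}\ ,\qquad H_l/H_{l-1}\to\infty\ ,\qquad\log H_l=o(\log n_l)\ .$$
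Fix $j\notin\pi_*$, and let ${\bs e}_1,\cdots,{\bs e}_m$ be the coordinate vectors. For each $l\ge1$, let
\begin{equation}\label{stair}
X=\sqrt{n_lH_l}\,{\bs e}_j\quad\mbox{with probability }1/n_l\ ,
\end{equation}
in which case we say that the example has level $l$. The remaining mass is shared equally among $0$ and the ${\bs e}_i$, $i\ne j$. These predictors have no linear relation, and $E\|X\|^s<\infty$ for all $0<s<2$.

The $j$th column is orthogonal to the others. So $D_n(\pi_*\cup\{j\})$ equals the statistic $Q_n$ for the single predictor $X_j$, namely $(\sum_ix_{i,j}\epsilon_i)^2/\sum_ix_{i,j}^2$. By (\ref{expand}), it suffices to bound this statistic from below. Whenever we use (\ref{stair}), we may therefore assume $m=1$ and $\pi_*=\emptyset$.

The optimal sub-Gaussian variance proxy of the noise is
$$\tau^2:=\sup_{\lambda\ne0}\frac{2\log Ee^{\lambda\epsilon}}{\lambda^2}\in[\sigma^2,\infty]\ ,$$
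and the noise is called strictly sub-Gaussian if $\tau^2=\sigma^2$.

\begin{theorem}\rm
Fix the noise and $\pi_*\ne\{1,\cdots,m\}$, and let $d_n=2c\log\log n$.
\begin{enumerate}
\item If $c>\tau^2/\sigma^2$, the penalty is strongly consistent for every law of $X$.
\item If $c<\tau^2/\sigma^2$, it overestimates infinitely often a.s.\ for the predictors (\ref{stair}) with $n_l=8^ll!$.
\end{enumerate}
In particular, the Hannan-Quinn proposition holds for all predictors if and only if the noise is strictly sub-Gaussian.
\end{theorem}
Proof: Suppose $\tau<\infty$. Let $0<\lambda<1$, and let ${\bs g}$ be an independent standard normal vector in ${\mathbb R}^n$. Then
$$E\exp\frac{\lambda Q_n}{2\tau^2}=E\exp\frac{\sqrt\lambda\,{\bs g}^TP_n{\bs\epsilon}}\tau\le E\exp\frac{\lambda\|P_n{\bs g}\|^2}2\le(1-\lambda)^{-m/2}\ .$$
Hence $\Pr(Q_n>2b\tau^2\log\log n)\le C(\log n)^{-b\lambda}$. For $b>1$ we can arrange $b\lambda>1$. Proposition 2 gives $\limsup Q_n/(2\log\log n)\le\tau^2$, and Proposition 4 gives the first statement.

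For the second, fix $0<\rho<\tau^2$, and let $I$ be the Legendre transform of the convex, lower semicontinuous function $\log Ee^{\lambda\epsilon}$. If $I(z)\ge z^2/(2\rho)$ held for all $z$, duality would give $\tau^2\le\rho$. So there are $z$ and $0<b<|z|$ such that $I(z)<b^2/\{2\rho(1+2\delta)\}$ for all small $\delta>0$. Cram\'er's lower bound for open sets, which needs no exponential moment (Dembo-Zeitouni, 1998, Theorem 2.2.3), gives $\liminf k^{-1}\log\Pr(|\epsilon_1+\cdots+\epsilon_k|>bk)\ge-I(z)$. Thus, for large $k$,
\begin{equation}\label{cramer}
\Pr(|\epsilon_1+\cdots+\epsilon_k|>bk)\ge\exp\Big(-\frac{kb^2}{2\rho(1+2\delta)}\Big)\ .
\end{equation}

Put $k_l:=2\rho b^{-2}\log l$, and consider $n$ in the window $[k_ln_l,(1+\delta)k_ln_l]$, where $\log\log n\sim\log l$. Uniformly in the window, the first $n$ examples have the following properties with probability tending to one as $l\to\infty$.
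\begin{enumerate}
\item No level exceeds $l$. Indeed, the expected number of such examples is at most $2n/n_{l+1}\to0$.
\item The number $k$ of examples of level $l$ lies in $[(1-\delta)k_l,(1+2\delta)k_l]$, by Chebyshev's inequality.
\item The sum $\omega$ of $x_i^2/(n_lH_l)$ over the lower levels is at most $k_l\sqrt{H_{l-1}/H_l}=o(k_l)$. Indeed, $E\omega\le2(1+\delta)k_lH_{l-1}/H_l$.
\end{enumerate}
Condition on such predictors. By (\ref{cramer}), the sum of the noises at level $l$ exceeds $bk$ in absolute value with probability at least $1/l$. Independently, the sum of $x_i\epsilon_i/\sqrt{n_lH_l}$ over the lower levels is at most $2\sigma\sqrt\omega$ in absolute value with probability at least $3/4$. When both events occur and $l$ is large,
$$Q_n\ge\frac{(bk-2\sigma\sqrt\omega)^2}{k+\omega}=(1-o(1))b^2k>(1-2\delta)\,2\rho\log\log n\ .$$
So this lower bound on $Q_n$ has probability at least $1/(2l)$ throughout the window. The windows are eventually disjoint, and the sum of $1/n$ over a window tends to $\log(1+\delta)$. By Proposition 3, the bound holds infinitely often a.s. Letting $\delta\downarrow0$ and $\rho\uparrow\tau^2$, we obtain $\limsup Q_n/(2\log\log n)\ge\tau^2$, and (\ref{expand}) completes the proof.
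\QED

For example, normal, uniform, and symmetric two-point noises are strictly sub-Gaussian, so they require no moment of the predictors. A bounded noise with $E\epsilon^3\ne0$ has $1<\tau^2/\sigma^2<\infty$. For Laplace noise, no constant $c$ works for all predictors.

\subsection{Arbitrary predictors and noise}

Markov's inequality gives $\Pr(h_n>1/k)\le mk/n$. Summed over $N<n\le8kN$, this bound is of order $k\log(8k)$. The next proposition removes the logarithm.

\begin{prop}
For every law of $X$, every integer $N\ge1$, and every real $k\ge1$,
$$\sum_{n=N+1}^{\lceil8k\rceil N}\Pr(h_n>1/k)\le20mk\ .$$
\end{prop}
Proof: Put
$$\phi({\bs x},J):=\inf\Big\{\sum_{i\in J}({\bs v}^T{\bs x}_i)^2:\ {\bs v}^T{\bs x}=1\Big\}\qquad(\inf\emptyset=\infty)\ .$$
The leverage $h_n$ is the largest value of $u_n^2/\|{\bs u}\|^2$ over the range of $P_n$ (with $0/0=0$). Hence
$$h_n=\frac1{1+\phi({\bs x}_n,\{1,\cdots,n-1\})}\ .$$
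Moreover, $\phi({\bs x},J)$ is superadditive over disjoint sets $J$.

Let $\phi_0:=\phi({\bs x}_{N+1},\{1,\cdots,N\})$. If $lN\le n-1<(l+1)N$, then $\{1,\cdots,n-1\}$ contains disjoint sets $J_1,\cdots,J_l$ of size $N$, and each $\phi({\bs x}_n,J_i)$ has the law of $\phi_0$. If $h_n>1/k$, these $l$ numbers sum to less than $k$, so more than half of them are below $2k/l$. Markov's inequality for their count gives
$$\Pr(h_n>1/k)\le2\Pr(\phi_0<2k/l)\ .$$
In our range of $n$, we have $1\le l\le8k$, and each $l$ corresponds to $N$ values of $n$. The sum is therefore at most
$$2N\,E\min\Big\{8k,\frac{2k}{\phi_0}\Big\}\le2N\,E\frac{10k}{1+\phi_0}=20kN\,Eh_{N+1}\le20mk\ .$$
\QED

Let $\psi(k):=k/\log(ek)$ for $k\ge1$, and $\psi(k):=0$ for $k<1$. This function is nondecreasing. Given a penalty, define
$$\Lambda(t):=\sum_{n=1}^\infty\frac{\psi(t/d_n)}n=\sum_{n:\,d_n\le t}\frac t{n\,d_n\log(et/d_n)}\ .$$

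\begin{theorem}\rm
Fix $\pi_*\ne\{1,\cdots,m\}$ and a moment function $\Phi$. A penalty is strongly consistent for every law of $X$ and every noise with $E\Phi(\epsilon^2)<\infty$ if and only if
$$\Lambda(t)=O(\Phi(t))\ .$$
If the condition fails, there are a symmetric noise in this class and predictors with all moments of order below two for which every multiple $\{cd_n\}$ overestimates infinitely often a.s.
\end{theorem}
Proof: Suppose $\Lambda(t)=O(\Phi(t))$. For $t\ge d_1$, start from $N_1:=1$ and put
$$k_l:=t/d_{N_l}\ ,\qquad N_{l+1}:=\lceil8k_l\rceil N_l\ ,$$
continuing as long as $k_l\ge1$. Terms of ${\cal N}(t)$ with $d_n\ge t$ vanish, and $th_n>d_n$ implies $h_n>1/k_l$ for $n>N_l$. So Proposition 6 gives ${\cal N}(t)\le1+20m\sum_{l:k_l\ge1}k_l$. If $k_{l+1}\ge1$, then
$$\sum_{N_l\le n<N_{l+1}}\frac{\psi(t/d_n)}n\ge\psi(k_{l+1})\log(8k_l)\ge k_{l+1}\ .$$
Hence, for every law of $X$,
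$${\cal N}(t)\le1+20m\{t/d_1+\Lambda(t)\}=O(\Phi(t))\ .$$
Furthermore, $\log n\le\Lambda(d_n)\le C\max\{1,d_n\}^a$, so $\log\log n=o(d_n)$. Proposition 5 gives $Q_n=o(d_n)$ a.s., and Proposition 4 gives strong consistency.

Conversely, suppose $\Lambda(t)\ne O(\Phi(t))$. By Proposition 5 and (\ref{expand}), it suffices to construct a single predictor of the form (\ref{stair}) with ${\cal N}(t)\ne O(\Phi(t))$. We choose the reals $n_l$, together with integers $N_l\ge n_l$, in stages $j=1,2,\cdots$, beginning with $N_0=n_0=1$.

At stage $j$, let $M$ be the last $N_l$ already chosen. For $t\ge d_1$, give the next level the value $N_l:=N^*:=\lceil8jMt/d_1\rceil$, and put
$$k_l:=t/d_{N_l}\ ,\qquad n_l:=N_l/k_l\ ,\qquad N_{l+1}:=\lceil8jk_l\rceil N_l\ ,$$
keeping levels as long as $k_l\ge1$. The terms of $\Lambda(t)$ with $n<N^*$ sum to at most $\psi(t/d_1)(1+\log N^*)$, which is $O(t)$ for fixed $j$ and $M$. Those with $N_l\le n<N_{l+1}$ sum to at most
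$$\psi(k_l)(1+\log\lceil8jk_l\rceil)\le k_l\log\{e(8j+1)\}\ .$$
Since $\limsup\Lambda(t)/\Phi(t)=\infty$ and $\Phi(t)\ge t$, we can choose $t=t_j\ge j$ and end the stage after finitely many levels so that
\begin{equation}\label{stage}
\sum_{l\ {\rm in\ stage}\ j}k_l\ge j\Phi(t_j)\ .
\end{equation}
Within a stage, $k_l$ is nonincreasing and at most $t_j/d_1$. Thus every level of stage $j$ satisfies $n_l\ge8jN_{l-1}\ge8jn_{l-1}$, and the sequence $\{n_l\}$ is admissible in (\ref{stair}).

Let $l$ belong to stage $j$, and let $N_l/2<n\le N_l$. Among the first $n-1$ examples, a level above $l$ occurs with probability at most $2N_l/n_{l+1}\le1/4$. The sum of $x_i^2/(n_lH_l)$ over those of level at most $l$ has expectation at most $2k_l$, so it is less than $8k_l$ with probability at least $3/4$. Independently, the $n$th example has level $l$ with probability $1/n_l$. Since $d_n\le t_j/k_l$,
$$\Pr(9t_jh_n>d_n)\ge\Pr\Big(h_n>\frac1{9k_l}\Big)\ge\frac1{2n_l}\ .$$
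These ranges of $n$ are disjoint, and the $l$th contains at least $N_l/2$ integers. By (\ref{stage}), ${\cal N}(9t_j)\ge j\Phi(t_j)/4$. In view of (\ref{doubling}), ${\cal N}(t)\ne O(\Phi(t))$.
\QED

The choice $\Phi(t)=\max\{1,t\}$ gives condition (\ref{universal}).

\begin{cor}
In each row of the table, $d_n=cb_n$ is strongly consistent for every $c>0$, every law of $X$, and every noise satisfying the condition. No penalty $d_n=o(b_n)$ is strongly consistent over the same class.
\begin{center}
\begin{tabular}{c|c}
\hline
condition on the noise&$b_n$\\
\hline
$E\epsilon^2<\infty$&$\log n\cdot\log\log\log n$\\
$E[\epsilon^2\log\log|\epsilon|]<\infty$&$\log n$\\
$E|\epsilon|^r<\infty$ \ $(r>2)$&$(\log n)^{2/r}$\\
\hline
\end{tabular}
\end{center}
\end{cor}
Proof: The rows correspond to moment functions equal to $t$, $t\log\log t$, and $t^{r/2}$ for large $t$. Let $\Lambda_b$ be the function $\Lambda$ for $d_n=b_n$. Its summand is nonincreasing in $n$. We may therefore replace the sum by an integral, and discard a fixed initial range, at the cost of $O(t/\log t)$. Taking the value $v$ of the penalty as the variable, we obtain, up to constant factors,
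$$\int_{v_0}^t\frac{t\,dv}{v\log\log v\cdot\log(et/v)}\ ,\qquad\int_{v_0}^t\frac{t\,dv}{v\log(et/v)}\ ,\qquad\int_{v_0}^t\frac{t\,v^{r/2-2}\,dv}{\log(et/v)}\ ,$$
where $v_0$ is a large constant. The second integral is asymptotic to $t\log\log t$. In the first, the part $v\le\sqrt t$ is $O(t)$, and the part $v>\sqrt t$ is asymptotic to $t$. The substitution $v=tu$ shows that the third is of order $t^{r/2}$. Thus $\Lambda_b(t)$ is of exact order $\Phi(t)$ in each row.

For $d_n=cb_n$, we have $\Lambda(t)=\Lambda_b(t/c)=O(\Phi(t))$. If $d_n=o(b_n)$, then $\Lambda(t)\ge\Lambda_b(t/\delta)-o(t)$ for every fixed $0<\delta<1$. In each row $\Phi(t/\delta)\ge\Phi(t)/\delta$ for large $t$, so $\Lambda(t)/\Phi(t)\to\infty$. Theorem 4 gives both statements.
\QED

\section{Conclusion}

For independent examples, convergence of $\sum p_n/n$ decides strong consistency in LR, up to a factor arbitrarily close to one in the penalty. From this test we found that the Hannan-Quinn proposition holds for all noises exactly under the leverage condition (\ref{count}), and for all predictors exactly when the noise is strictly sub-Gaussian. If only the finite variance of the noise is known, the admissible penalties are those satisfying (\ref{universal}), and BIC falls short by the factor $\log\log\log n$.

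Two problems remain. One is to refine Theorem 3 at the boundary $c=\tau^2/\sigma^2$ by finding the lower order terms of the minimal penalty. The other is to find the analogue of (\ref{universal}) for noise with infinite variance. Theorem 1 still governs overestimation in that case, but we have not evaluated its series.

\section*{References}
\begin{description}
\item Baum, L. E. and Katz, M. (1965). Convergence rates in the law of large numbers. {\it Trans. Amer. Math. Soc.} 120, 108--123.
\item Chen, F., Qian, J., Rakhlin, A., and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
\item Dembo, A., Kagan, A., and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. {\it Bernoulli} 7, 343--350.
\item Dembo, A. and Zeitouni, O. (1998). {\it Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Derezi\'nski, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. {\it J. Mach. Learn. Res.} 19.
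\item Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. {\it Trans. Amer. Math. Soc.} 360, 6677--6693. arXiv:math/0608687.
\item Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. {\it J. Roy. Statist. Soc. B} 41, 190--195.
\item Jamison, B., Orey, S., and Pruitt, W. (1965). Convergence of weighted averages of independent random variables. {\it Z. Wahrsch. Verw. Gebiete} 4, 40--44.
\item Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. {\it Ann. Statist.} 10, 154--166.
\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\item O'Donnell, R. (2014). {\it Analysis of Boolean Functions}. Cambridge University Press.
\item P\"otscher, B. M. (1989). Model selection under nonstationarity: autoregressive models and stochastic linear regression models. {\it Ann. Statist.} 17, 1257--1274.
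\item Rao, C. R. and Wu, Y. (1989). A strongly consistent procedure for model selection in a regression problem. {\it Biometrika} 76, 369--374.
\item Suzuki, J. (2010). The Hannan-Quinn proposition for linear regression. arXiv:1012.4276.
\item Yang, X., Song, S., and Zhang, H. (2019). Law of the iterated logarithm and model selection consistency for GLMs with independent and dependent responses. arXiv:1908.03676.
\end{description}

\end{document}
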